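\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\clip}{\operatorname{clip}}

\title{The Optimal Divergence for PAC-Bayes Margin Bounds of\\
Maximum Entropy Discrimination Markov Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

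\begin{abstract}
The PAC-Bayes margin bound of Zhu and Xing for maximum entropy
discrimination Markov networks (MaxEnDNet) charges a posterior $p$ the
amount $\gamma^{-2}KL(p\|p_0)\ln(N|\Y|)$, where $\gamma$ is the margin,
$N$ the sample size and $\Y$ the output space. We show that the
KL-divergence overstates this charge, and we determine the right one for
every distribution of the likelihood ratio $\mathrm{d}p/\mathrm{d}p_0$.
There are four results. 1) We prove a fast-rate bound, uniform over
posteriors and margins, in terms of a \emph{posterior dimension}. This
dimension is $O(\gamma^{-2}KL)$, can be smaller by any factor, and is
finite for every absolutely continuous posterior. 2) For each prescribed
law of the likelihood ratio we prove a lower bound with the same
dependence on the dimension, $|\Y|$, $N$, the empirical margin error and
the confidence, up to constant factors in the bound and in the margin.
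3) Consequently, up to a constant, the smallest divergence that can replace
KL in the original theorem is the squared $L\sqrt{\log L}$ norm of
$\mathrm{d}p/\mathrm{d}p_0-1$. 4) KL becomes the optimal divergence when
boundedness of the discriminant function is weakened to bounded posterior
variance. This last bound covers the Gaussian and Laplace MaxEnDNets.
\end{abstract}

\section{Introduction}

In structured prediction, a model assigns scores to exponentially many
candidate outputs, such as the labelings of a sequence, and returns the
best one. A MaxEnDNet \citep{Zhu:09} learns a distribution $p$ over such
models and predicts with their average score. It extends maximum entropy
discrimination \citep{Jaakkola:99} to structured outputs and contains the
max-margin Markov network (M$^3$N) of \citet{Taskar:03} as a special case.
Its statistical guarantee is a PAC-Bayes margin bound, which holds for all
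posteriors at once and measures their complexity by $KL(p\|p_0)$.

The logarithmic factors in margin bounds have since received much
attention. For two labels and a finite set $\mathcal H$ of models,
\citet{Larsen:25} obtained a bound that is tight in terms of
$\ln|\mathcal H|$. Tightness of this kind says that \emph{some} posterior
of a given complexity generalizes as badly as the bound allows. It does not
say that the complexity has been measured correctly for the others.

A simple case suggests that it has not. Suppose that $p$ moves mass
$\theta$ onto a set of prior probability $e^{-b}$. The KL-divergence is
about $\theta b$. But the scores then move only $\theta$ times as far as
they would if all the mass were moved, and margin complexity is quadratic
in the scale of the scores. The charge should therefore be $\theta^2b$.
For the risk of a randomized predictor, \citet{Kuzborskij:24} found a
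divergence that gains such a factor over KL.

In this paper we identify the correct complexity of an averaging structured
predictor. We cut $p-p_0$ into layers along the level sets of the
likelihood ratio, and sample each layer at a rate that reflects its own
information cost. This gives a bound that implies both the theorem of Zhu
and Xing and that of Larsen and Schalburg. The same layers then yield a
lower bound for each law of the likelihood ratio. Hence no $f$-divergence,
R\'enyi divergence or other function of this law can improve the result
beyond constants.

Section 2 fixes notation and recalls the original bound. Section 3 defines
the posterior dimension and states the new bound. Section 4 establishes its
optimality. Section 5 treats unbounded discriminant functions. Section 6
discusses related work, and Section 7 concludes. Complete proofs are in the
appendices.

\section{Preliminaries}

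Let $\Y$ be a finite output space with $|\Y|\ge2$, and let
$F(\xv,\yv;\wv)$ be a measurable discriminant function. For an example
$z=(\xv,\yv)$ and a competitor $\yv'\ne\yv$, put
$\Delta F(z,\yv';\wv)=F(\xv,\yv;\wv)-F(\xv,\yv';\wv)$. A distribution $p$
over $\wv$ predicts $\arg\max_{\yv}\E_pF(\xv,\yv;\wv)$, and its margin is
\[
M(p,z)=\min_{\yv'\ne\yv}\E_p\,\Delta F(z,\yv';\wv).
\]
The sample $\D=(z_1,\dots,z_N)$ is drawn independently from a distribution
$Q$. The risk and the empirical margin error are
\[
R(p)=\Pr\nolimits_Q\big(M(p,z)\le0\big),\qquad
\hat R_\gamma(p)=\Pr\nolimits_{\D}\big(M(p,z)\le\gamma\big).
\]
Given a prior $p_0$ and a loss $\Delta\ell$, the MaxEnDNet with a linear
slack function solves
\[
\mathrm{P1:}\quad\min_{p,\ \xi\ge0}\ KL(p\|p_0)+C\sum_i\xi_i
\quad\text{s.t.}\quad
\E_p\,\Delta F(z_i,\yv;\wv)\ge\Delta\ell_i(\yv)-\xi_i,\quad
\forall i,\ \forall\yv\ne\yv^i .
\]
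Theorem 8 of \citet{Zhu:09} states that if $|F|\le c$, then with
probability at least $1-\delta$, for all $p$ and all $\gamma>0$,
\begin{equation}\label{eq:old}
R(p)\le\hat R_\gamma(p)+O\left(\sqrt{\frac{c^2\gamma^{-2}KL(p\|p_0)
\ln(N|\Y|)+\ln N+\ln\delta^{-1}}{N}}\right).
\end{equation}
We have displayed the dependence on $c$, and we take $N\ge2$.

The bound (\ref{eq:old}) is void unless $p$ has a density
$r=\mathrm{d}p/\mathrm{d}p_0$, so by a \emph{posterior} we mean a
distribution that has one. The \emph{profile} of $p$ is the law of $r(\wv)$
under $\wv\sim p_0$. Profiles are probability laws on $[0,\infty)$ with
mean one. Every $f$-divergence and every R\'enyi divergence is a function
of the profile.

We write $x\lesssim y$ if $x\le\kappa y$ for a universal constant $\kappa$,
whose value may change between occurrences. We write $\clip_I$ for the
projection onto an interval $I$, and $\I$ for an indicator.

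\section{Generalization Bound}

\subsection{The Posterior Dimension}

\begin{definition}[Posterior Dimension]
For a posterior with density $r$, let $S(t)=p_0(|r-1|>t)$. For integers
$n\ge1$ define
\[
\psi_n(p)=\int_0^\infty S(t)\,
\min\Big\{1,\sqrt{\tfrac1n\ln\tfrac{e}{S(t)}}\Big\}\ud t,
\qquad
W(p)=\int_0^\infty S(t)\sqrt{\ln\tfrac{e}{S(t)}}\ud t,
\]
where the integrands are zero if $S(t)=0$. The posterior dimension
$d_\varepsilon(p)$ at scale $\varepsilon>0$ is the largest $n$ with
$\psi_n(p)>\varepsilon$, and is zero if there is no such $n$.
\end{definition}

These quantities depend only on the profile. The sequence $\psi_n$
decreases from $\psi_1=\E_{p_0}|r-1|$, and it tends to zero by dominated
convergence. Thus $d_\varepsilon(p)$ is always finite. Moreover,
$\sqrt n\,\psi_n$ increases to $W$, which is the $L\sqrt{\log L}$ norm of
$r-1$ in its Lorentz form. The proof of Theorem~\ref{thm:lower} gives
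$\psi_n$ a concrete meaning: a posterior with the given profile can shift
the means of $n$ independent random signs simultaneously by an amount of
order $\psi_n$.

\begin{proposition}[Comparison with KL]\label{prop:compare}
Let $V=\E_{p_0}|r-1|$ and $KL=KL(p\|p_0)$. Then
\[
d_\varepsilon(p)\le\frac{W(p)^2}{\varepsilon^2},\qquad
W(p)^2\le36\,KL,\qquad
W(p)^2\le4V\,KL+2V^2\ln\frac{2e}{V}.
\]
\end{proposition}

\begin{proof}
This is shown in Appendix B.1.
\end{proof}

\subsection{The Main Theorem}

For an integer $d\ge0$ and $\tau\in[0,1]$, define
\[
T(d,\tau)=d\ln|\Y|+(d+1)\ln\Big(e+\frac{N}{d+1+N\tau}\Big)+\ln\frac1\delta,
\qquad
\mathcal E(d,\tau)=\sqrt{\frac{\tau\,T(d,\tau)}{N}}+\frac{T(d,\tau)}{N}.
\]
Both are increasing in $d$.

\begin{theorem}[Dimension Bound of MaxEnDNet]\label{thm:upper}
There is a universal constant $\kappa$ with the following property. Let
$p_0$ be any prior, let $|F|\le c$, and let $\delta\in(0,1)$. With
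probability at least $1-\delta$, for all posteriors $p$, all $\gamma>0$ and
all $\tau\in[\hat R_\gamma(p),1]$,
\[
R(p)\le\tau+\kappa\,\mathcal E\big(d_{\gamma/(8c)}(p),\,\tau\big).
\]
\end{theorem}

\begin{proof}
(\emph{outline}) Let $n=d_{\gamma/(8c)}(p)+1$. The signed measure $p-p_0$
is an integral of layers $\{|r-1|>t\}$, and one draw from such a layer
costs $\ln(1/S(t))$ nats. Layers whose cost exceeds about $n$ have too
little mass to affect the margin. Sampling the others in proportion to
their mass divided by the square root of their cost estimates all margins
at a total cost of order $n\ln|\Y|$. We then chain estimates of increasing
accuracy, reversing a decision only when a new estimate clearly contradicts
it. Appendix A and Appendix B.2 give the full proof.
\end{proof}

Take $\tau=\hat R_\gamma(p)$. Proposition~\ref{prop:compare} gives
$d_{\gamma/(8c)}(p)\lesssim c^2\gamma^{-2}KL(p\|p_0)$, so
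Theorem~\ref{thm:upper} implies (\ref{eq:old}). Even after this weakening,
the factor $\ln N$ disappears when the empirical margin error is constant,
and the rate is of order $\ln N/N$ when that error is zero. For $|\Y|=2$
and a uniform prior on a finite $\mathcal H$, the further weakening
$KL\le\ln|\mathcal H|$ gives the main theorem of \citet{Larsen:25}.

\subsection{Two Examples}

The gain over KL occurs for solutions of P1. Let $c\ge1$ and $b\ge4c$.
Suppose that the models in a set $A$ of prior mass $e^{-b}$ give each
training output a lead of $2c$ over all competitors, and that the other
models score all outputs equally. With $\Delta\ell\equiv1$ and $C$ large,
the solution of P1 has $p(A)=1/(2c)$ and is proportional to $p_0$ on $A$
and on its complement. Therefore
\[
W(p)\le\frac{1+\sqrt{1+b}}{2c},\qquad
KL(p\|p_0)\ge\frac b{2c}-\ln2\ge\frac b{4c}.
\]
At $\gamma=1/2$ we have $\hat R_\gamma(p)=0$ and
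$d_{\gamma/(8c)}(p)\lesssim b$, whereas $c^2\gamma^{-2}KL\ge cb$. The
complexity improves by a factor of order $c/\gamma$.

The gain can also be infinite. Take countably many models, with
$p_0(k)=2^{-k}$ and $p(k)\propto k^{-1-a}$ for $k\ge1$, where $0<a\le1$.
Then $KL(p\|p_0)=\infty$. Up to constants depending on $a$, $\psi_n(p)$
equals $\sum_kk^{-1-a}\min\{1,\sqrt{k/n}\}$. So as $\varepsilon\to0$, the
dimension $d_\varepsilon(p)$ has order $\varepsilon^{-2}$ for $a>1/2$ and
order $\varepsilon^{-1/a}$ for $a<1/2$. The next section shows that both
exponents are the right ones.

\section{Optimality for Every Profile}

In the following lower bound, the whole profile is prescribed in advance.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
There are universal constants $\kappa_0,\kappa,\delta_0>0$ with the
following property. Let $\nu$ be any profile, let $c,\gamma>0$, and let $n$
be an integer with $1\le n\le d_{\kappa_0\gamma/c}(\nu)$. Let $|\Y|\ge2$,
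$\tau\in[0,1/4]$, $\delta\in(0,\delta_0]$ and $N$ satisfy $T(n,\tau)\le N$.
Then there are a standard normal prior $p_0$, a discriminant function with
$|F|\le c$ and a distribution $Q$ such that, with probability at least
$\delta$, some posterior $p$ with profile exactly $\nu$ satisfies
\[
\hat R_\gamma(p)\le\tau\qquad\text{and}\qquad
R(p)\ge\tau+\kappa^{-1}\mathcal E(n,\tau).
\]
\end{theorem}

\begin{proof}
This is shown in Appendix B.3.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} involve the same function
$\mathcal E$. As with fat-shattering dimensions, they evaluate the
dimension at scales that differ by a constant factor. For bounds of the
form (\ref{eq:old}) this difference affects only the constant, and we
obtain a complete answer to the question of which divergences can be used.

\begin{corollary}[The Smallest Divergence]\label{cor:smallest}
The bound (\ref{eq:old}) holds with $W(p)^2$ in place of $KL(p\|p_0)$.
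Conversely, let $\mathfrak D$ be a nonnegative function of the profile such
that (\ref{eq:old}) holds for all problems with $\mathfrak D$ in place of
KL and with implied constant $\kappa'$. Then
$\mathfrak D(\nu)\gtrsim W(\nu)^2/\kappa'^2$ for every profile $\nu$.
\end{corollary}

\begin{proof}
This is shown in Appendix B.4.
\end{proof}

\section{Gaussian and Laplace MaxEnDNet}

The two instances of P1 studied by \citet{Zhu:09} have
$F=\wv^\top\fv(\xv,\yv)$ with a Gaussian or a Laplace prior. Here $F$ is
unbounded, so neither (\ref{eq:old}) nor Theorem~\ref{thm:upper} applies.
It turns out that a bound in terms of KL needs only a variance assumption,
and that under this assumption KL cannot be improved. Put
\[
\sigma(p)^2=\sup_{z,\yv'}\Var_p\,\Delta F(z,\yv';\wv),\qquad
d^{\mathrm{var}}_\gamma(p)=\Big\lceil\Big(1+\frac{\sigma(p)^2}{\gamma^2}\Big)
\big(1+KL(p\|p_0)\big)\Big\rceil .
\]

\begin{theorem}[Unbounded Discriminant Functions]\label{thm:var}
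(a) For any $F$ and $p_0$, with probability at least $1-\delta$,
\[
R(p)\le\tau+\kappa\,\mathcal E\big(d^{\mathrm{var}}_\gamma(p),\tau\big)
\]
holds for all $p$ with finite $\sigma(p)$ and $KL(p\|p_0)$, all $\gamma>0$
and all $\tau\in[\hat R_\gamma(p),1]$.

(b) Let $\nu$ be any profile whose KL-divergence is finite and exceeds a
universal constant. For all sufficiently large $n$, and for
$|\Y|,\tau,\delta,N$ as in Theorem~\ref{thm:lower}, the conclusion of that
theorem holds with an unbounded $F$, some $\gamma>0$, and posteriors of
profile $\nu$ that satisfy $d^{\mathrm{var}}_\gamma(p)\lesssim n$.
\end{theorem}

\begin{proof}
This is shown in Appendix B.5.
\end{proof}

Let $\mu$ be the posterior mean and let
$\Delta\fv=\fv(\xv,\yv)-\fv(\xv,\yv')$. The Gaussian MaxEnDNet has
$p=\mathcal N(\mu,I)$, so part (a) applies with
$\sigma(p)=\sup\|\Delta\fv\|_2$ and $KL=\|\mu\|_2^2/2$. The Laplace
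MaxEnDNet has independent coordinates with densities proportional to
$e^{-\sqrt\lambda|w_k|+\eta_kw_k}$. Differentiating the log-normalizer
$\ln(\lambda/(\lambda-\eta_k^2))$ gives $\mu_k=2\eta_k/(\lambda-\eta_k^2)$
and $\Var_pw_k=\mu_k^2+(1+\sqrt{1+\lambda\mu_k^2})/\lambda$. Also
$KL\le\sum_k\mu_k\eta_k=\sum_k(\sqrt{1+\lambda\mu_k^2}-1)$. So part (a)
applies with
\[
\sigma(p)^2\le\sup\sum_k\Big(\frac2\lambda+\frac32\mu_k^2\Big)(\Delta f_k)^2,
\qquad
KL\le\sum_k\min\Big\{\frac{\lambda\mu_k^2}{2},\ \sqrt\lambda\,|\mu_k|\Big\}.
\]

\section{Related Work}

The proof of (\ref{eq:old}) follows \citet{Langford:01}, who combined the
sampling argument of \citet{Schapire:98} with the PAC-Bayes theorem of
\citet{McAllester:99}. We use both ideas. For two labels, Rademacher
arguments remove the factor $\ln N$ from the slow-rate KL bound
\citep{Meir:03,Kakade:08}. \citet{Gao:13} interpolated between slow and
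fast rates, \citet{Gronlund:19,Gronlund:20} proved lower bounds, and
\citet{Larsen:25} closed the gap for finite classes. Their theorem is the
closest earlier margin bound, and $\mathcal E$ has the same shape as their
remainder. Classes of finite VC dimension, where no prior is involved, are
treated by \citet{Hogsgaard:25} and \citet{Hogsgaard:26}.

The closest earlier work on the choice of divergence is that of
\citet{Kuzborskij:24}. They bound the risk of a randomized predictor using
a divergence of the form $\E_{p_0}\big[|r-1|\sqrt{\ln(1+a^2(r-1)^2)}\big]$.
The insight that $L\sqrt{\log L}$ growth suffices in a PAC-Bayes bound, and
gains a total variation factor over KL, is theirs. The last inequality of
Proposition~\ref{prop:compare} is an analogue of their comparison. Their
argument applies to a loss that is linear in $p$, which the error of an
averaging predictor is not. Our contributions are the bound for that
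predictor, the scale-dependent dimension, and the optimality for each
profile.

Several tools are borrowed. Our sampling rates are the classical
cost-optimal allocation of stratified sampling. Margin bounds that adapt to
the weights and variances of a convex combination, by refined sampling,
were proved by \citet{Koltchinskii:05}. PAC-Bayes inequalities were
combined with chaining by \citet{Audibert:07}. Theorem~\ref{thm:var} uses
the median-of-means estimator \citep{Nemirovski:83}. The lower bound
follows the familiar plan of placing the errors on undersampled inputs, as
in \citet{Gronlund:19,Gronlund:20}.

For structured outputs, \citet{Taskar:03}, \citet{McAllester:07},
\citet{Cortes:16} and \citet{Mustafa:21} reduce the dependence on $|\Y|$ by
assuming that the scores decompose over a graph. \citet{Zhang:04} and
\citet{Mustafa:21} remove it, in expectation, for particular regularized
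algorithms. These results are consistent with Theorem~\ref{thm:lower},
which concerns bounds valid for all bounded $F$ and all posteriors.

\section{Conclusions and Future Work}

For bounded discriminant functions, the margin complexity of a posterior is
its posterior dimension, and the smallest divergence usable in the
MaxEnDNet bound is $W^2$. The KL-divergence is the right measure when only
the variance of the scores is controlled. We have not optimized the
constants, including the ratio between the scales in
Theorems~\ref{thm:upper} and \ref{thm:lower}. The posteriors in our lower
bounds need not solve P1, so sharper guarantees for that particular
solution are not excluded. Since $W$ is a norm of $p-p_0$, replacing KL by
$W^2$ in P1 gives another convex program, whose algorithmic properties
remain to be studied.

\appendix

\section*{Appendix A. Sketches and a Chaining Lemma}

We write $Qf$ and $\D f$ for the population and sample means of a function
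of $z$. We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_\pi X\le KL(\pi\|\pi_0)+\ln\E_{\pi_0}e^X .
\end{equation}

\begin{definition}[Sketching Cost]
A family of pairs $(p,\gamma)$ has cost $(a,b)$, where $a\ge0$ and $b\ge1$,
if the following holds. Each pair has a function $m(z)\in[0,1]$ that equals
$0$ where $M(p,z)\le0$ and equals $1$ where $M(p,z)>\gamma$. For all
$\eta,v\in(0,1)$ there are a probability space $(\Omega,\pi_0)$ and a
measurable function $\tilde m(\omega,z)$, shared by the whole family, such
that each pair admits a distribution $\pi$ on $\Omega$ with
\begin{itemize}
\item[(S1)] $KL(\pi\|\pi_0)\le\eta^{-2}\big(a+b\ln(e/v)\big)$;
\item[(S2)] $\pi\big(\tilde m(\omega,z)<m(z)-\eta\big)\le v$ for every $z$;
\item[(S3)] $(\pi\times Q)\big(\tilde m(\omega,z)>m(z)+\eta\big)\le v$.
\end{itemize}
We call $\omega$ a sketch. The objects $\Omega,\pi_0,\tilde m$ may depend
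on $Q$ but not on the sample.
\end{definition}

\begin{lemma}\label{lem:chain}
Let a family have cost $(a,b)$, let $t>0$, and put $T_u=a+b\ln(e/u)+t$.
With probability at least $1-e^{-t}$, for all pairs in the family, all
$\tau\ge\hat R_\gamma(p)$ and all $u\in(0,1]$,
\[
R(p)-\tau\lesssim\sqrt{(\tau+u)T_u/N}+T_u/N .
\]
\end{lemma}

\begin{proof}
By rounding $u$ upward, it suffices to treat $u=e^{-l}$ for integers
$l\ge0$. Fix such a $u$ and write $T=T_u\ge l+1+t$. We prove the bound with
failure probability at most $2e^{-2T}$. These probabilities sum over $l$ to
less than $e^{-t}$.

\textbf{Step 1: the chain.} For $j\ge0$ draw independent sketches with
parameters $\eta_j=2^{-j}/12$ and $v_j=u\exp(-2^{j+1})$, and let
$\tilde m_j$ be the resulting estimates. Let $\Pi_j$ be the joint law of
the sketches $0,\dots,j$, and let $\Pi_j^0$ be the product of their priors.
By (S1),
\begin{equation}\label{eq:klchain}
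KL(\Pi_j\|\Pi_j^0)\le\sum_{i\le j}144\cdot4^i\big(T+2^{i+1}b\big)\lesssim8^jT .
\end{equation}
Put $\theta_j^-=(1+2^{-j})/4$ and $\theta_j^+=(3-2^{-j})/4$, and define
\[
s_j=\begin{cases}1&\text{if }\tilde m_j\le\theta_j^-,\\
0&\text{if }\tilde m_j>\theta_j^+,\\
s_{j-1}&\text{otherwise.}\end{cases}
\]
The third case does not arise for $j=0$, since $\theta_0^-=\theta_0^+$.
Note that $s_j=0$ implies $\tilde m_j>\theta_j^-$, and $s_j=1$ implies
$\tilde m_j\le\theta_j^+$. Hence $s_j\ne s_{j-1}$ implies
$|\tilde m_j-\tilde m_{j-1}|>2^{-j}/4=\eta_j+\eta_{j-1}$. By (S2) and (S3),
\begin{equation}\label{eq:switch}
(\Pi_j\times Q)(s_j\ne s_{j-1})\le2v_j+2v_{j-1}\le4u\exp(-2^j).
\end{equation}
Let $\phi_j(z)=\E_{\Pi_j}s_j$, and let $J$ be the least $j\ge0$ with
$u\exp(-2^j)\le T/N$. If $m=0$ and $s_J=0$, then $\tilde m_J>m+\eta_J$. If
$m=1$ and $s_J=1$, then $\tilde m_J<m-\eta_J$. Since $v_J\le T/N$,
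conditions (S3) and (S2) give, respectively,
\begin{equation}\label{eq:sandwich}
R(p)\le Q\phi_J+T/N,\qquad\D\phi_J\le\tau+T/N .
\end{equation}

\textbf{Step 2: the first link.} For a fixed sketch let
$X=N(Qs_0-\D s_0)_+^2/(2Qs_0)$, with $0/0=0$. The multiplicative Chernoff
bound gives $\Pr(X>x)\le e^{-x}$, so $\E e^{X/2}\le2$. By Markov's
inequality, $\E_{\Pi_0^0}e^{X/2}\le2e^{2T}$ except with probability
$e^{-2T}$. On this event, (\ref{eq:dv}) and (\ref{eq:klchain}) give
$\E_{\Pi_0}X\lesssim T$ for all pairs. By Cauchy--Schwarz,
\begin{equation}\label{eq:first}
Q\phi_0-\D\phi_0\lesssim\sqrt{Q\phi_0\;T/N}.
\end{equation}

\textbf{Step 3: the other links.} For $1\le j\le J$ let $f=s_j-s_{j-1}$ and
$\lambda=\sqrt{T/(Nu)}\,\exp(2^{j-2})$. The minimality of $J$ gives
$\lambda<1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, for fixed sketches we
have
\[
\E\exp\big(\lambda N(Qf-\D f)-\lambda^2N\,Qf^2\big)\le1 .
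\]
Average over $\Pi_j^0$, and apply Markov's inequality and (\ref{eq:dv}).
Except with probability $\exp(-2\cdot8^jT)$, all pairs satisfy
\begin{align}
(Q-\D)(\phi_j-\phi_{j-1})
&\le\lambda\,\E_{\Pi_j}Qf^2+\frac{KL(\Pi_j\|\Pi_j^0)+2\cdot8^jT}{\lambda N}
\nonumber\\
&\lesssim8^j\exp(-2^{j-2})\sqrt{uT/N},\label{eq:link}
\end{align}
where we used (\ref{eq:klchain}) and (\ref{eq:switch}).

\textbf{Step 4: summation.} The failure probabilities add up to at most
$2e^{-2T}$. The coefficients in (\ref{eq:link}) are summable, and
(\ref{eq:switch}) gives $Q\phi_0\le Q\phi_J+u$. Adding (\ref{eq:first}) and
(\ref{eq:link}) therefore yields
$Q\phi_J-\D\phi_J\lesssim\sqrt{(Q\phi_J+u)T/N}$. Solving this quadratic
inequality gives
\[
Q\phi_J-\D\phi_J\lesssim\sqrt{(\D\phi_J+u)T/N}+T/N .
\]
Together with (\ref{eq:sandwich}), this proves the lemma.
\end{proof}

\section*{Appendix B. Proofs of Theorems and Corollaries}

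\subsection*{Appendix B.1. Proof of Proposition~\ref{prop:compare}}

\begin{proof}
The first inequality follows from $\psi_n\le W/\sqrt n$. For the others,
assume $0<KL<\infty$. The function $\varphi(r)=r\ln r-r+1$ satisfies
$\varphi(1-x)\ge\varphi(1+x)$ on $[0,1]$. Hence
\[
\int_0^\infty S(t)\ln(1+t)\ud t=\E_{p_0}\varphi(1+|r-1|)\le KL,
\qquad\int_0^\infty S(t)\ud t=V\le2 .
\]
For $s\in(0,1]$ and $x\ge0$ we have
\begin{equation}\label{eq:young}
s\sqrt{\ln(e/s)}\le sx+2e^{-x^2}.
\end{equation}
Indeed, if $y=\sqrt{\ln(e/s)}$ exceeds $x$, then
$s(y-x)\le e^{1-x^2}(y-x)e^{-(y-x)^2}\le2e^{-x^2}$.

Integrate (\ref{eq:young}) with $s=S(t)$ and $x^2=2\ln(1+t)+\ln(2/V)$. By
Cauchy--Schwarz,
\[
W\le\sqrt{2V\,KL+V^2\ln(2/V)}+V .
\]
This gives the third inequality. If $KL\ge1$, it also gives
$W\le\sqrt{4KL+1}+2\le6\sqrt{KL}$. If $KL<1$, use $x=\ln(1+t)/\sqrt{KL}$
instead, to get
\[
W\le\sqrt{KL}+2\int_0^\infty e^{y-y^2/KL}\ud y
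\le\big(1+2e^{1/4}\sqrt\pi\big)\sqrt{KL}\le6\sqrt{KL}.\qedhere
\]
\end{proof}

\subsection*{Appendix B.2. Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We show that, for each $d\ge0$, the family of pairs with
$d_{\gamma/(8c)}(p)=d$ has cost
\begin{equation}\label{eq:cost}
\big(\kappa d\ln|\Y|,\ \kappa(d+1)\big).
\end{equation}
The theorem then follows from Lemma~\ref{lem:chain} with
$t=\ln(1/\delta)+d+1$ and a union bound over $d$. Indeed, for
$u=\min\{1,\tau+(d+1)/N\}$ we have $T_u\lesssim T(d,\tau)$ and
$\tau+u\le2\tau+T(d,\tau)/N$.

Assume first that $d\ge1$. Put $n=d+1$ and $\varepsilon=\gamma/(8c)$, so
that $\psi_n(p)\le\varepsilon$.

\textbf{Step 1: layers.} Let $A_t=\{|r-1|>t\}$ and $\zeta=\sgn(r-1)$, so
that $r-1=\zeta\int_0^\infty\I(A_t)\ud t$. For $0\le k\le\log_2n$, let
$I_k$ be the set of $t$ for which $\ln(e/S(t))$ lies in $[2^k,2^{k+1})$ and
is at most $n$. Let $I_\infty$ consist of the remaining $t$. Define
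\[
\beta_k=\frac1{2\varepsilon}\int_{I_k}S(t)\ud t,\qquad
q_k=\frac1{2\varepsilon\beta_k}\int_{I_k}S(t)\,p_0(\cdot\mid A_t)\ud t,
\]
where $q_k$ is needed only if $\beta_k>0$. Convexity of KL gives
$KL(q_k\|p_0)\le2^{k+1}-1$. The inequality $\psi_n(p)\le\varepsilon$ gives
\begin{equation}\label{eq:layers}
\sum_k2^{k/2}\beta_k\le\frac{\sqrt n}2,\qquad
\int_{I_\infty}S(t)\ud t\le\varepsilon .
\end{equation}
Define two functions of $(z,\yv')$ by
\[
h_0=\E_{p_0}\Delta F,\qquad
g=\sum_k\beta_k\,\E_{q_k}\Big[\frac{\zeta\,\Delta F}{2c}\Big].
\]
The layers in the sets $I_k$ contribute $4c\varepsilon g=\gamma g/2$ to
$\E_p\Delta F-h_0$. Those in $I_\infty$ contribute at most
$2c\varepsilon=\gamma/4$ in absolute value. Therefore
\[
m(z)=\clip_{[0,1]}\min_{\yv'\ne\yv}\Big(\frac{2h_0}{\gamma}+g-\frac12\Big)
\]
equals $0$ where $M(p,z)\le0$ and $1$ where $M(p,z)>\gamma$. Put
$B=\sqrt n+2$ and $x_\gamma=\clip_{[-B,B]}(2h_0/\gamma)$. Since
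$|g|\le\sqrt n/2$, replacing $2h_0/\gamma$ by $x_\gamma$ does not change
$m$.

\textbf{Step 2: sketching $g$.} Given $\eta$ and $v$, put
\[
\Lambda=24\eta^{-2}\ln(4|\Y|/v),\qquad
\rho_k=\frac{2^{k/2}}{\Lambda\sqrt n},\qquad
n_k=\lceil\beta_k/\rho_k\rceil .
\]
The weights $\rho_k$ are the same for the whole family. By
(\ref{eq:layers}),
\begin{equation}\label{eq:budget}
\sum_k2^kn_k\le\frac{\Lambda n}2+2n\le3\Lambda n,
\qquad\text{and hence}\qquad\sum_kn_k\rho_k^2\le\frac3\Lambda .
\end{equation}
Independently for each $k$ and $i\le n_k$, draw $\wv_{ki}\sim q_k$. Set
$\zeta_{ki}=\zeta(\wv_{ki})$ with probability $\beta_k/(n_k\rho_k)$, and
$\zeta_{ki}=0$ otherwise. Then
\[
\tilde g(z,\yv')=\sum_k\sum_{i\le n_k}\rho_k\,\zeta_{ki}\,
\frac{\Delta F(z,\yv';\wv_{ki})}{2c}
\]
has mean $g(z,\yv')$. By Hoeffding's inequality and (\ref{eq:budget}), for
every $z$,
\begin{equation}\label{eq:gtilde}
\Pr\Big(\max_{\yv'}|\tilde g-g|>\frac\eta2\Big)
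\le2|\Y|e^{-\Lambda\eta^2/24}=\frac v2 .
\end{equation}
Under the prior for this part of the sketch, the lengths $n_k$ are
independent and take each value $j\ge0$ with probability $2^{-j-1}$. Given
the lengths, the pairs $(\wv_{ki},\zeta_{ki})$ are independent with law
$p_0\times\mathrm{Unif}\{-1,0,1\}$. By the chain rule, the divergence from
this prior is at most
\[
\sum_k\Big[(n_k+1)\ln2+n_k\big(2^{k+1}-1+\ln3\big)\Big]
\le n+3\sum_k2^kn_k\le10\Lambda n .
\]

\textbf{Step 3: sketching the threshold.} Extend $x_\gamma$ to
$\gamma\in[0,\infty]$ by continuity. For fixed $(z,\yv')$ it does not
change sign, and $|x_\gamma|$ is nonincreasing in $\gamma$. So
$U(\gamma)=Q\sum_{\yv'\ne\yv}|x_\gamma|$ is continuous and nonincreasing,
with values in $[0,B|\Y|]$. Cover $[0,\infty]$ by at most
$\lceil4B|\Y|/(\eta v)\rceil$ closed intervals, on each of which $U$ varies
by at most $\eta v/4$. This cover is the same for the whole family.

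The sketch also names an interval $I$ containing $\gamma$, with a uniform
prior on the intervals. Let $x_I=\max_{\gamma'\in I}x_{\gamma'}$. Then
$x_I\ge x_\gamma$ everywhere, and monotonicity gives
$Q\sum_{\yv'}(x_I-x_\gamma)\le\eta v/4$. By Markov's inequality,
\begin{equation}\label{eq:xI}
\Pr\nolimits_Q\Big(\max_{\yv'}(x_I-x_\gamma)>\frac\eta2\Big)\le\frac v2 .
\end{equation}

\textbf{Step 4: conclusion.} Put
$\tilde m=\clip_{[0,1]}\min_{\yv'}(x_I+\tilde g-1/2)$. Condition (S2)
follows from $x_I\ge x_\gamma$ and (\ref{eq:gtilde}). Condition (S3)
follows from (\ref{eq:gtilde}) and (\ref{eq:xI}). The total divergence is
at most
\[
10\Lambda n+\ln\lceil4B|\Y|/(\eta v)\rceil\lesssim\eta^{-2}n\ln(e|\Y|/v).
\]
Since $n\le2d$, this proves (\ref{eq:cost}) for $d\ge1$.

If $d=0$, then $\E_{p_0}|r-1|\le\varepsilon$, so
$|M(p,z)-M(p_0,z)|\le\gamma/4$. Take
$x_\gamma(z)=\clip_{[-2,2]}(2M(p_0,z)/\gamma)$ and
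$m=\clip_{[0,1]}(x_\gamma-1/2)$. Apply Step 3 to this single function, with
no sum over $\yv'$, and put $\tilde m=\clip_{[0,1]}(x_I-1/2)$. The
divergence is at most $\ln\lceil8/(\eta v)\rceil$, which gives
(\ref{eq:cost}) in this case too.
\end{proof}

\subsection*{Appendix B.3. Proof of Theorem~\ref{thm:lower}}

Let $\Phi$ be the standard normal distribution function and
$\bar\Phi=1-\Phi$. Let $r_\nu:(0,1)\to[0,\infty)$ be the nonincreasing
quantile function of $\nu$.

\begin{lemma}\label{lem:shift}
Let $G_1,\dots,G_n$ be independent standard normal variables, and put
$Z=n^{-1/2}\sum_iG_i$ and $r=r_\nu(\bar\Phi(Z))$. Then $r$ has law $\nu$,
and $\Gamma=\E[r\sgn G_i]$, which does not depend on $i$, satisfies
$\psi_n(\nu)\lesssim\Gamma\le1$.
\end{lemma}

\begin{proof}
Only the lower bound on $\Gamma$ needs proof. Let
$\chi_n(x)=\E[\sgn G_i\mid Z=x]$. This equals $2\Phi(x/\sqrt{n-1})-1$ for
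$n\ge2$, and $\sgn x$ for $n=1$. It is odd and nondecreasing, and
$\chi_n(x)\ge\frac12\min\{1,x/\sqrt n\}$ for $x\ge0$. Define
\[
\alpha(s)=\E\big[\chi_n(Z)\,\I(\bar\Phi(Z)\le s)\big]\ge0,\qquad
f(s)=s\min\Big\{1,\sqrt{\tfrac1n\ln\tfrac es}\Big\}\ge\frac s{\sqrt n}.
\]
For $0<s\le1/2$ we have $\bar\Phi^{-1}(s/2)\gtrsim\sqrt{\ln(e/s)}$, and
therefore
\begin{equation}\label{eq:alpha}
\alpha(s)\ge\frac s2\,\chi_n\big(\bar\Phi^{-1}(s/2)\big)\gtrsim f(s).
\end{equation}
Let $S_\pm(t)=\Pr(\pm(r-1)>t)$. These two events are an upper and a lower
tail of $Z$. Since $\chi_n$ is odd,
\[
\Gamma=\E[(r-1)\chi_n(Z)]
=\int_0^\infty\big[\alpha(S_+(t))+\alpha(S_-(t))\big]\ud t .
\]
Both $S_+$ and $S_-$ have integral $V/2$, where $V=\E|r-1|$, and one of
them never exceeds $1/2$. So (\ref{eq:alpha}) gives
$\Gamma\gtrsim V/\sqrt n$. Finally, $f$ is subadditive because $f(s)/s$ is
nonincreasing, and $f(s)\le2s/\sqrt n$ for $s>1/2$. Hence
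\[
\psi_n(\nu)\le\int_0^\infty\big[f(S_+)+f(S_-)\big]\ud t
\lesssim\Gamma+V/\sqrt n\lesssim\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\psi_n(\nu)>\kappa_0\gamma/c$. By Lemma~\ref{lem:shift}, we can
fix the universal constant $\kappa_0$ so that this implies
$c\Gamma\ge2\gamma$.

\textbf{Step 1: the prediction problem.} It has two parameters, an integer
$g\ge2$ and a number $u\in(0,1/g]$. Put $k=|\Y|-1$ and $H=kg\ge|\Y|$. The
inputs are a point $\xv_0$ and the pairs $(i,B)$, where $1\le i\le n$ and
$B$ is a $k$-element subset of $\{1,\dots,H\}$. The distribution $Q$ gives
mass $1-gu$ to $\xv_0$ and is uniform on the pairs. The correct output is
always the same label $\yv_0$. At the input $(i,B)$ we identify the $k$
wrong outputs with the elements of $B$.

The parameter $\wv=(G_{i,a})$, where $1\le i\le n$ and $0\le a\le H$, is
standard normal under $p_0$. The score of $\yv_0$ is always $3c\Gamma/4$.
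Wrong outputs have score $0$ at $\xv_0$, and the wrong output $a\in B$ has
score $c\sgn G_{i,a}$ at $(i,B)$. Thus $|F|\le c$.

For $\mathbf a=(a_1,\dots,a_n)\in\{0,\dots,H\}^n$, let $p_{\mathbf a}$ have
the density of Lemma~\ref{lem:shift} built from
$G_{1,a_1},\dots,G_{n,a_n}$. Its profile is $\nu$. Under $p_{\mathbf a}$,
the mean of $\sgn G_{i,a}$ is $\Gamma$ if $a=a_i$ and zero otherwise. Put
$E_{i,a}=\{(i,B):a\in B\}$ and $E_{\mathbf a}=\bigcup_iE_{i,a_i}$. The
margin of $p_{\mathbf a}$ is $-c\Gamma/4$ on $E_{\mathbf a}$ and
$3c\Gamma/4>\gamma$ elsewhere. Therefore
\[
R(p_{\mathbf a})=\Pr\nolimits_Q(E_{\mathbf a}),\qquad
\hat R_\gamma(p_{\mathbf a})=\Pr\nolimits_{\D}(E_{\mathbf a}).
\]
The set $E_{i,a}$ has mass $u/n$ for $a\ge1$ and is empty for $a=0$.

\textbf{Step 2: undersampled sets.} Let $X_i$ be the smallest number of
sample points in any of $E_{i,1},\dots,E_{i,H}$. Put $X=\sum_iX_i$ and
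$\lambda=Nu/n$. Resampling one example raises $X_i$ or $X$ by at most one,
and only if the new example falls in a minimizing set chosen for the
original sample. The Efron--Stein inequality thus gives
$\Var X_i\le\lambda$ and $\Var X\le Nu$.

Let $\vartheta\in(0,1]$ satisfy $\lambda\vartheta^2\le(\ln H)/16$. We claim
that
\begin{equation}\label{eq:under}
\E X_i\le\lambda(1-\vartheta/2),\qquad\text{and}\qquad
\Pr(X_i>0)\le1/16\ \text{ if }\vartheta=1 .
\end{equation}
Fix $i$. For $1\le a\le H$, let $\ell_a$ equal
$1-\vartheta\,(g\,\I(a\in B)-1)/(g-1)$ at the inputs $(i,B)$, and $1$ at
all other inputs. This is a probability density with respect to $Q$, and it
equals $1-\vartheta$ on $E_{i,a}$. We have $Q(\ell_a-1)^2=x/N$, where
\[
x=\lambda\vartheta^2g/(g-1)\le2\lambda\vartheta^2\le(\ln H)/8 .
\]
Since $\sum_a(\ell_a-1)=0$, symmetry gives
$Q[(\ell_a-1)(\ell_{a'}-1)]=-x/(N(H-1))$ for $a\ne a'$. Hence
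$\mathcal L=H^{-1}\sum_a\prod_{j=1}^N\ell_a(z_j)$ has mean one, and
\[
\Var\mathcal L\le\frac{e^x}H+\Big(1-\frac1H\Big)e^{-x/(H-1)}-1
\le\frac{x^2e^x}{H}\le\frac{\min\{1,x\}}{16}.
\]
The last step uses $H^{-7/8}\ln H\le1/2$ and $H^{-7/8}\ln^2H\le1$. Under
the density $\ell_a$, the expected number of sample points in $E_{i,a}$ is
$\lambda(1-\vartheta)$. So $\E[\mathcal LX_i]\le\lambda(1-\vartheta)$, and
\[
\E X_i\le\E[\mathcal LX_i]+\sqrt{\Var\mathcal L\cdot\Var X_i}
\le\lambda(1-\vartheta)+\lambda\vartheta/\sqrt8 .
\]
If $\vartheta=1$, then $X_i>0$ forces $\mathcal L=0$, which has probability
at most $\Var\mathcal L$ by Chebyshev's inequality. This proves
(\ref{eq:under}).

\textbf{Step 3: three choices of the parameters.} Write $t=\ln(1/\delta)$
and $T(n,\tau)=T_0+t$.

(i) Let $y=N/(n\ln|\Y|)\ge1$. Take $g=\lceil\sqrt y\rceil+1$,
$u=n\ln H/(16N)$ and $\vartheta=1$. Since $\ln H\le g\ln|\Y|$ and
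$g^2\le9y$, we have $gu\le1$. Since $\ln H\ge\max\{\ln|\Y|,\frac12\ln y\}$,
we have $n\ln H\gtrsim T_0$. By (\ref{eq:under}) and Markov's inequality,
at least half of the $X_i$ vanish with probability at least $7/8$. For
these $i$ let $a_i$ index a set without sample points, and for the others
let $a_i=0$. Then, for a universal constant $\kappa_1$,
\[
\hat R_\gamma(p_{\mathbf a})=0,\qquad
R(p_{\mathbf a})\ge u/2\ge T_0/(\kappa_1N).
\]

(ii) Suppose that $\tau\ge T_0/(2\kappa_1N)$. Take
\[
g=\Big\lfloor\frac1{2\tau}\Big\rfloor,\qquad
\vartheta^2=\min\Big\{1,\frac{n\ln H}{32N\tau}\Big\},\qquad
u=\tau\Big(1+\frac\vartheta4\Big).
\]
Then $g\ge2$, $gu\le1$ and $\lambda\vartheta^2\le(\ln H)/16$. Also
$\ln H\gtrsim\ln|\Y|+\ln(e+1/\tau)$, so $n\ln H\gtrsim T_0$. Consequently
$N\tau\vartheta^2\gtrsim T_0\ge1$. We have $N\tau\ge Nu(1-\vartheta/4)$,
while $\E X\le Nu(1-\vartheta/2)$ by (\ref{eq:under}). Cantelli's
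inequality gives
\[
\Pr(X\le N\tau)\ge\frac{Nu\vartheta^2}{16+Nu\vartheta^2}\gtrsim1 .
\]
On this event, the minimizing $\mathbf a\in\{1,\dots,H\}^n$ has
$\hat R_\gamma(p_{\mathbf a})\le\tau$ and
\[
R(p_{\mathbf a})-\tau=\tau\vartheta/4\gtrsim\sqrt{\tau T_0/N}\gtrsim T_0/N .
\]

(iii) Take $g=2$, $\mathbf a=(1,\dots,1)$ and
$u=\tau+\frac18(\sqrt{\tau t/N}+t/N)$. Since $t\le N$, we have $u\le1/2$.
Then $R(p_{\mathbf a})=u$, and $N\hat R_\gamma(p_{\mathbf a})$ has law
$\mathrm{Bin}(N,u)$. \citet{Greenberg:14} show that
$\Pr(\mathrm{Bin}(N,q)\ge Nq)>1/4$ whenever $q>1/N$. With $q=1-\tau$, this
gives $\Pr(\mathrm{Bin}(N,\tau)\le N\tau)\ge1/4$. The likelihood ratio of
$\mathrm{Bin}(N,\tau)$ to $\mathrm{Bin}(N,u)$ has second moment
\[
\Big(1+\frac{(u-\tau)^2}{u(1-u)}\Big)^N\le e^{2N(u-\tau)^2/u}\le e^{9t/16}.
\]
By Cauchy--Schwarz,
$\Pr(\hat R_\gamma(p_{\mathbf a})\le\tau)\ge e^{-9t/16}/16$, which is at
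least $\delta$ when $t\ge7$.

\textbf{Step 4: conclusion.} Let $\delta_0$ be the smaller of $e^{-7}$ and
the universal probability in (ii). If $t\ge T_0$, use (iii). If $t<T_0$ and
$\tau\ge T_0/(2\kappa_1N)$, use (ii). Otherwise use (i), which gives
$R(p_{\mathbf a})-\tau\ge T_0/(2\kappa_1N)\gtrsim\sqrt{\tau T_0/N}$. In
each case $R(p_{\mathbf a})-\tau\gtrsim\mathcal E(n,\tau)$.
\end{proof}

\subsection*{Appendix B.4. Proof of Corollary~\ref{cor:smallest}}

\begin{proof}
Let $d=d_{\gamma/(8c)}(p)$. By Proposition~\ref{prop:compare},
\[
T(d,\tau)\lesssim c^2\gamma^{-2}W(p)^2\ln(N|\Y|)+\ln N+\ln\delta^{-1}.
\]
If $T(d,\tau)\le N$, then $\mathcal E(d,\tau)\le2\sqrt{T(d,\tau)/N}$, and
the first claim follows from Theorem~\ref{thm:upper}. Otherwise that claim
is trivial.

For the converse, assume $W(\nu)>0$ and $\mathfrak D(\nu)<\infty$, and fix
$n\ge1$. Take $c=1$, $\gamma=\psi_n(\nu)/(2\kappa_0)$, $\tau=0$,
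$\delta=\delta_0$ and $N=\lceil2n\ln|\Y|\rceil$. Then
$n\le d_{\kappa_0\gamma}(\nu)$, and $T(n,0)/N\to1/2$ as $|\Y|\to\infty$.
For large $|\Y|$, Theorem~\ref{thm:lower} gives, with probability at least
$\delta_0$, a posterior of profile $\nu$ with $\hat R_\gamma(p)=0$ and
$R(p)\gtrsim1$. This event meets the event on which the assumed bound holds
with confidence parameter $\delta_0/2$. Letting $|\Y|\to\infty$, we obtain
\[
1\lesssim\kappa'\sqrt{\mathfrak D(\nu)/(2n\gamma^2)}.
\]
Thus $\mathfrak D(\nu)\gtrsim n\psi_n(\nu)^2/\kappa'^2$, and
$n\psi_n(\nu)^2\to W(\nu)^2$ by monotone convergence.
\end{proof}

\subsection*{Appendix B.5. Proof of Theorem~\ref{thm:var}}

\begin{proof}
(a) As in Appendix B.2, it suffices to show that the pairs with
$d^{\mathrm{var}}_\gamma(p)=d$ have cost (\ref{eq:cost}). Here $d\ge1$.
Take $m=\clip_{[0,1]}(M(p,z)/\gamma)$. Given $\eta$ and $v$, put
\[
s=1+\big\lfloor16\sigma(p)^2/(\eta\gamma)^2\big\rfloor,\qquad
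l=\big\lceil8\ln(2|\Y|/v)\big\rceil,
\]
and draw $l$ blocks of $s$ independent models from $p$. Estimate
$\E_p\Delta F(z,\yv';\wv)$ by a median of the block means, and let
$\tilde M(z)$ be the minimum of these estimates over $\yv'$. By Chebyshev's
inequality, each block mean errs by more than $\eta\gamma/2$ with
probability at most $1/4$. By Hoeffding's inequality and a union bound, for
every $z$,
\[
\Pr\big(|\tilde M(z)-M(p,z)|>\eta\gamma/2\big)\le|\Y|e^{-l/8}\le v/2 .
\]
Given the draws, let $x_{\gamma'}=\clip_{[0,1]}(\tilde M/\gamma')$,
extended to $\gamma'\in[0,\infty]$ by continuity. It is nonincreasing in
$\gamma'$. The sketch consists of $s$, the draws, and the integer
$i=\lceil4Qx_\gamma/(\eta v)\rceil$. We decode it as
$\tilde m=x_{\gamma'}$, where $\gamma'$ is the least value with
$Qx_{\gamma'}\le i\eta v/4$. Then $\tilde m\ge x_\gamma$ and
$Q(\tilde m-x_\gamma)\le\eta v/4$, so (S2) and (S3) follow as in
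Appendix B.2.

The prior gives the block size $s$ probability $1/(s(s+1))$, draws the
models from $p_0$, and chooses $i$ uniformly from
$\{0,\dots,\lceil4/(\eta v)\rceil\}$. The divergence is
\[
\ln\big(s(s+1)\big)+sl\,KL(p\|p_0)+\ln\big(1+\lceil4/(\eta v)\rceil\big)
\lesssim\eta^{-2}d\ln(e|\Y|/v),
\]
which proves (a).

(b) Let $KL$ denote the divergence of the profile $\nu$. We modify Step 1
of the proof of Theorem~\ref{thm:lower}, with $c=1$. Add one standard
normal coordinate $G_0$, and replace the scores $\sgn G_{i,a}$ by
$G_0\sgn G_{i,a}$. Put $Z=n^{-1/2}\sum_iG_{i,a_i}$, and let
$\bar\Psi(x)=p_0(G_0Z>x)$. Give $p=p_{\mathbf a}$ the density
$r=r_\nu(\bar\Psi(G_0Z))$, which has law $\nu$. The mean of
$G_0\sgn G_{i,a}$ under $p$ is zero for $a\ne a_i$. For $a=a_i$ it is
$\E_p[G_0\chi_n(Z)]$, and we now let $\Gamma$ denote this value.

Since $r_\nu$ is nonincreasing with integral one, $r_\nu(s)\le1/s$. For
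$x\ge0$ we have $\bar\Psi(x)\ge\bar\Phi(\sqrt x)^2\ge e^{-\kappa(1+x)}$,
and for $x<0$ we have $\bar\Psi(x)\ge1/2$. Hence
\[
KL=\E_p\ln r\lesssim1+\E_p(G_0Z)_+ .
\]
Also $r\le2$ where $G_0Z<0$, so $\E_p(G_0Z)_-\le1$. Thus
$\E_p[G_0Z]\gtrsim KL$ once $KL$ exceeds a universal constant. Applying
(\ref{eq:dv}) to $G_0^2/4$ and to $Z^2/4$ shows that $\E_pG_0^2$ and
$\E_pZ^2$ are at most $4KL+2$.

The law of $(G_0,Z)$ under $p$ does not depend on $n$. Moreover,
$\sqrt n\,\chi_n(x)\to\sqrt{2/\pi}\,x$, and $|\sqrt n\,\chi_n(x)|\le2|x|$
for $n\ge2$. By dominated convergence, $\Gamma\gtrsim KL/\sqrt n$ for all
large $n$. Take $\gamma=\Gamma/2$. Since
$\sigma(p)^2\le\E_pG_0^2\lesssim KL$, we get
$\sigma(p)^2/\gamma^2\lesssim n/KL$. So
$d^{\mathrm{var}}_\gamma(p)\lesssim n$ for all large $n$. The error sets
are again the sets $E_{\mathbf a}$, and Steps 2--4 of the proof of
Theorem~\ref{thm:lower} apply without change.
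\end{proof}

\end{document}
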